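\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}

\title{Lipschitz Constants of Unknown Stochastic Systems via Kernel Estimation:
A Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short error analysis is given for the kernel estimator of the Lipschitz constant of a stochastic system, introduced for data-driven verification by Zhang, Ma, Soudijani and Soudjani (2024). Their main theorem bounds its bias by an explicit quantity of best order $n^{-\frac{1}{3+d}}$, for $n$ samples in dimension $d$. That theorem is false as printed, so it cannot be proved at full strength. We give two smooth univariate systems whose biases have order at least $n^{-1/8}$ and $n^{-1/4}\sqrt{\log n}$, where $n^{-1/4}$ is claimed. We then prove the theorem in every dimension with the two corrections that these examples force: a boundary term and a logarithmic factor. If the Lipschitz constant is attained at an interior point, the half of the printed inequality that verification needs holds with its printed constant. If all maximisers are interior and non-degenerate, the printed rate holds on both sides. The proof rests on Jensen's inequality, Taylor's formula and the splitting of a Gaussian into two Gaussians. It uses no grid, chaining or empirical-process theory.
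\end{abstract}

\section{INTRODUCTION}

A safety-critical stochastic system is often verified by partitioning its state space and model checking the resulting finite abstraction. The \emph{Lipschitz constant} (LC) of the transition density determines how fine the partition must be \citep{SA13}. When the model is unknown, the LC has to be learned from data. An overestimate costs computation, while an underestimate can invalidate the guarantee.

\citet{ZMSS24} estimate the LC $L$ by the maximum $\hat L$ of the absolute derivative of a kernel estimate of the density. Their main result, Theorem~3.4 and its extension in their Section~3.3, states that $|\E\hat L-L|$ is asymptotically at most the square root of their pointwise bound on the mean squared error. Two things prevent this in general: (i) the kernel estimate is too flat near the boundary of the sampling region, which pushes $\hat L$ down, and (ii) the maximum of many nearly independent errors exceeds a typical error, which pushes $\hat L$ up.

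The contribution of this paper is a short, self-contained proof of the corrected result. We compare $\hat L$ and $L$ with one deterministic number, the LC of the smoothed density. Each comparison is one lemma, and all dimensions are treated together. This replaces the more than twenty moment expansions, the nested approximations of ratios and the discretisation in the original univariate argument. Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:main} states the results, and Section~\ref{sec:cases} gives the counterexamples. The proofs are in the supplementary material, where Appendices~\ref{app:prep}--\ref{app:thm} contain the whole proof of the main theorem.

\medskip
\noindent\textbf{Related Work.}
The closest work is that of \citet{ZMSS24}, from which we take the problem, the estimator and the form of the bound. \citet{ZS26} extend it with confidence bounds and report the same rate. Our counterexamples are stated for the 2024 theorem. \citet{HRC23} study the sample complexity of estimating the LC of a regression function.

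Both obstructions are familiar in non-parametric statistics. Logarithmic factors appear in the uniform rates of \citet{Sil78}, \citet{GG02}, \citet{EM05} and \citet{Han08}, whose proofs use strong approximation, entropy bounds with Talagrand's inequality, or a grid with an exponential inequality. The order of our sampling error is the one these works lead one to expect, and what we add is a shorter route to it. Boundary bias is discussed by \citet{FG96}, and \citet{CCJM22} remove it for conditional densities by changing the estimator. Kernel estimation of the size of an isolated peak is studied by \citet{Mul89}.

Our ingredients are also classical. Lemma~\ref{lem:max} combines the exponential-moment bound for a finite maximum \citep[Section~2.5]{BLM13} with the $L^1$-to-$L^\infty$ smoothing of the heat semigroup \citep{Dav89}. Identity~\eqref{eq:cov} is the usual formula for differentiating a mean in an exponential family, and Example~\ref{ex:log} uses the second moment method. No result from the cited works is assumed in the proofs.

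\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Problem Formulation}

Let $D_X,D_Y\subset\R^d$ be compact boxes with non-empty interiors, as in the examples of \citet{ZMSS24}. Put $D=D_X\times D_Y$ and $V=\mathrm{Vol}(D_X)$. The data are i.i.d.\ pairs $W_l=(X_l,Y_l)$, $l=1,\dots,n$. The state $X_l$ is uniform on $D_X$, and given $X_l=x$ its successor $Y_l$ has density $f(x,\cdot)$ on a set $T$. Algorithm~1 of \citet{ZMSS24} has $T=D_Y$, while their Gaussian examples have $T=\R^d$. We allow both, and write $\Omega=D_X\times T$ and $z=(x,y)\in\R^{2d}$.

Fix $i\in\{1,\dots,d\}$ and write $\partial=\partial/\partial x_i$. The LC in this direction is
\[
L=\max_D|\partial f|.
\]

\begin{assumption}\label{ass}
There are positive constants $C_f,B_1,\dots,B_{2d}$ such that, on $\Omega$,
(a) $f\le C_f$, and
(b) $\partial f$ is continuous and $|\partial^2(\partial f)/\partial z_j^2|\le B_j$ for $j=1,\dots,2d$.
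\end{assumption}

On an interval, bounds on a function and on one of its higher derivatives bound the derivatives in between. Applying this along coordinate lines shows that $\partial f$ is bounded and Lipschitz on $\Omega$.

\begin{remark}
For $d=1$ and $T=D_Y$ this is Assumption~1 of \citet{ZMSS24}. For $T=\R^d$ we require the bounds for all $y$, since the kernel also sees successors outside $D_Y$. For $d\ge2$ they omit the index $j=i$. We retain it, as do their univariate theorem and \citet{ZS26}.
\end{remark}

\subsection{Non-parametric Estimation of the Conditional Density}

Let $\phi$ be the standard normal density. Take bandwidths $h_1,\dots,h_d$ for $x$ and $h_{d+1},\dots,h_{2d}$ for $y$, and put
\[
K(z)=\prod_{j=1}^{2d}\frac{1}{h_j}\phi\Big(\frac{z_j}{h_j}\Big)=K_x(x)K_y(y),
\qquad h=h_i,\qquad
\eta_x=\prod_{j\le d}h_j,\quad \eta_y=\prod_{j>d}h_j,\quad \eta=\eta_x\eta_y .
\]
The estimator $\hat f$ of \citet{Ros69} and the LC estimator $\hat L$ are given by
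\[
\hat p(z)=\frac Vn\sum_{l=1}^nK(z-W_l),\qquad
\hat q(x)=\frac Vn\sum_{l=1}^nK_x(x-X_l),\qquad
\hat f=\frac{\hat p}{\hat q},\qquad
\hat L=\max_D|\partial\hat f|.
\]
Their deterministic counterparts are
\[
p=\E\hat p,\qquad q=\E\hat q,\qquad \bar f=\frac pq,\qquad \bar L=\max_D|\partial\bar f|.
\]
Throughout, $n$ is sufficiently large and the bandwidths satisfy the conditions of \citet{ZMSS24}:
\begin{equation}\label{eq:band}
\max_jh_j\to0,\qquad nh^2\eta\to\infty .
\end{equation}

\subsection{The Published Bound}

With $G_{20}=\int\phi^2$, define
\[
\sigma^2=\frac{VG_{20}^{2d-1}C_f}{nh^2\eta},\qquad
\beta=\frac12\sum_{j=1}^{2d}B_jh_j^2,\qquad
\epsilon=\sigma^2+\beta^2 .
\]
For $d=1$, $\epsilon$ is exactly the quantity $\epsilon_3$ of \citet{ZMSS24}, and their theorem asserts that
\begin{equation}\label{eq:claim}
|\E\hat L-L|\lesssim\epsilon^{1/2}.
\end{equation}
Here $a_n\lesssim b_n$ means $a_n\le(1+o(1))b_n$. Section~\ref{sec:cases} refutes \eqref{eq:claim}, even if any constant factor is allowed on the right.

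\section{LC ESTIMATION ERROR AND CORRECTED GUARANTEE}\label{sec:main}

\subsection{Systems of Any Dimension}

To describe the boundary layer, put
\[
r_j=3h_j\sqrt{\log(1/h_j)},\qquad R=\prod_{j=1}^{2d}[-r_j,r_j],\qquad
D_n=\{z\in D: z+R\subseteq\Omega\},\qquad
\omega_n=L-\max_{D_n}|\partial f|.
\]
Since $\partial f$ is Lipschitz, $0\le\omega_n=O(\max_jr_j)$. If $L$ is attained at a point of $D$ interior to $\Omega$, then $\omega_n=0$ for large $n$.

The first lemma compares $\hat f$ with $\bar f$, and the second compares $\bar f$ with $f$.

\begin{lemma}[Sampling Error]\label{lem:noise}
Suppose that Assumption~\ref{ass}(a) holds.
\begin{enumerate}
\item[(a)] Uniformly in $z\in D$, we have $\E|\partial\hat f(z)|\ge|\partial\bar f(z)|-o(\sigma)$.
\item[(b)] If $n\eta/\log n\to\infty$, then $\E\max_D|\partial\hat f-\partial\bar f|\le C\sigma\sqrt{\log n}$, where $C$ depends only on $d$, $V$ and $C_f$.
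\end{enumerate}
\end{lemma}

\begin{lemma}[Smoothing Error]\label{lem:bias}
Suppose that Assumption~\ref{ass} holds. Then
\textup{(a)} $\bar L\le L+\beta$, and
\textup{(b)} $\max_{D_n}|\partial\bar f-\partial f|\le(1+o(1))\beta$.
\end{lemma}

Together they give the main result.

\begin{theorem}[Corrected Bias Bound]\label{thm:main}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}
\item[(a)] We have $L-\E\hat L\le\omega_n+\beta+o(\epsilon^{1/2})$. In particular, if $L$ is attained at a point of $D$ interior to $\Omega$, then
\[
L-\E\hat L\lesssim\epsilon^{1/2}.
\]
\item[(b)] If $n\eta/\log n\to\infty$, then, with $C$ as in Lemma~\ref{lem:noise},
\[
|\E\hat L-L|\le\E|\hat L-L|\le\omega_n+(1+o(1))\beta+C\sigma\sqrt{\log n}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The extra condition in (b) follows from \eqref{eq:band} when $h$ is a power of $n$, and also whenever $\sigma\sqrt{\log n}$ stays bounded. Suppose that $\omega_n=0$. Then $h_j=n^{-\frac1{6+2d}}$ gives $L\le\E\hat L+O(n^{-\frac1{3+d}})$, which is the direction needed for a sound partition. The choice $h_j=(\log n/n)^{\frac1{6+2d}}$ gives $\E|\hat L-L|=O((\log n/n)^{\frac1{3+d}})$.
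\end{remark}

\begin{remark}
The boundary term can be removed by sampling from a slightly larger box than the region of interest. Indeed, a compact set $D'\subseteq D$ in the interior of $\Omega$ eventually lies in $D_n$. If all maxima are taken over $D'$, Lemmas~\ref{lem:noise} and~\ref{lem:bias}(b) therefore give the theorem with $\omega_n=0$.
\end{remark}

\begin{remark}
Algorithm~1 of \citet{ZMSS24} averages independent copies of $\hat L$ and then maximises over the direction $i$. The mean of its output is at least $\E\hat L$ for every $i$, so (a) carries over. Its mean absolute error is at most the sum over $i$ of the bounds in (b).
\end{remark}

\subsection{Systems with Non-degenerate Maxima}

The published rate is correct on both sides when the maximum is sharp enough.

\begin{proposition}\label{prop:peak}
Suppose that Assumption~\ref{ass} holds and that all bandwidths equal $n^{-\frac1{6+2d}}$. Let $\rho(z)$ be the distance from $z$ to a finite set of interior points of $\Omega$, and suppose that $|\partial f|\le L-c\rho^2$ on $D$ for some $c>0$. Then $\E|\hat L-L|=O(n^{-\frac1{3+d}})$.
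\end{proposition}

\section{CASE STUDIES}\label{sec:cases}

Both examples have $d=1$, $D_X=D_Y=[0,1]$ and $h_1=h_2=n^{-1/8}$, the bandwidths recommended by \citet{ZMSS24}. Thus $\epsilon^{1/2}$ is a constant multiple of $n^{-1/4}$. The densities are smooth and supported in $0<y<1$, so Assumption~\ref{ass} holds for either choice of $T$. The proofs are in Appendix~\ref{app:cases}.

\begin{example}[The Boundary Term]\label{ex:boundary}
Let $\varphi_0\ne\varphi_1$ be smooth densities with compact support in $(0,1)$, and let $f(x,y)=(1-x^2)\varphi_0(y)+x^2\varphi_1(y)$. Then $L>0$ and
\[
L-\E\hat L\ge\big(L/\sqrt2-o(1)\big)\,n^{-1/8}.
\]
So \eqref{eq:claim} fails by a power of $n$, in the unsafe direction. Here $\omega_n=Lr_1$, which matches this lower bound up to a factor of order $\sqrt{\log n}$. The original argument misses the effect because its expansions treat the density of $X$ as constant on the whole line.
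\end{example}

\begin{example}[The Logarithm]\label{ex:log}
Let $f(x,y)=\varphi(y)$, where $\varphi$ is a smooth density with compact support in $(0,1)$ that equals $1$ on $[\frac14,\frac34]$. Then $L=\omega_n=0$, and for some $c>0$,
\[
\E\hat L-L\ge c\,n^{-1/4}\sqrt{\log n}.
\]
So \eqref{eq:claim} fails again, and the order in Theorem~\ref{thm:main}(b) is attained. The original argument replaces an exponential moment with parameter $t$ by a second-order Taylor approximation and then discards a term $(\log n)/t$. The second step needs $t$ so large that the first is no longer valid.
\end{example}

\section{CONCLUSION}

The bias bound of \citet{ZMSS24} needs a boundary term and a logarithmic factor, and neither can be omitted in general. With these corrections it follows from two elementary lemmas in every dimension. For verification, the practical consequence is that states should be sampled slightly beyond the region to be abstracted. The one-sided bound then holds with the published constant and rate.

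\appendix

\section{SUPPLEMENTARY OF SECTION~\ref{sec:main}}

\subsection{Preparation for the Main Result}\label{app:prep}

A Gaussian kernel sum is an average of narrower Gaussian kernel sums. Jensen's inequality therefore bounds its supremum by an integral.

\begin{lemma}\label{lem:max}
Let $W_1,\dots,W_n$ be i.i.d.\ in $\R^m$ with density at most $b$. Let $K$ be the Gaussian product kernel with bandwidths $h_1,\dots,h_m$, and let $0<\eta\le h_1\cdots h_m$. For $k=K$ or $k=h_i\partial_iK$, put
\[
Z(z)=\frac1n\sum_{l=1}^n\big[k(z-W_l)-\E k(z-W_l)\big].
\]
If $0<t\le n\eta$ and $\lambda=t^2/(n\eta)$, then
$\E\cosh(t\|Z\|_\infty)\le1+\eta^{-1}\lambda e^{b\lambda}$.
\end{lemma}

\begin{proof}
Let $G(z)=\prod_j(\pi h_j^2)^{-1/2}e^{-z_j^2/h_j^2}$, so that $K=G*G$. Put $\kappa=G$ or $\kappa=h_i\partial_iG$, respectively, and define $\zeta$ like $Z$ with $\kappa$ in place of $k$. Then $Z=G*\zeta$.

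In both cases $\|\kappa\|_\infty\le1/(\sqrt\pi\,\eta)$ and $\|\kappa\|_1\le2/\sqrt\pi$, so $\|\kappa\|_2^2\le1/\eta$. Hence the function $s(u)=(t^2/n)\,\E[\kappa(u-W_1)^2]$ satisfies $s\le b\lambda$ and $\int s\le\lambda$.

A random variable $a$ with $|a|\le1$ satisfies $\E e^a\le1+\E a+\E a^2\le\exp(\E a+\E a^2)$. Apply this to the independent variables $\pm t\kappa(u-W_l)/n$ to get
\begin{equation}\label{eq:mgf}
\E\cosh(t\zeta(u))\le e^{s(u)}\le1+s(u)e^{b\lambda}.
\end{equation}
Since $G$ is a probability density bounded by $1/\eta$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\cosh(tZ(z))\le\int G(z-u)\cosh(t\zeta(u))\,du
\le1+\frac1\eta\int\big[\cosh(t\zeta(u))-1\big]\,du .
\end{equation}
The right side does not depend on $z$. Take the supremum over $z$, then the expectation, and use \eqref{eq:mgf}.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:noise}}\label{app:noise}

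\begin{proof}
Let $\|\cdot\|$ be the maximum norm on $\R^4$, and put
\[
F(v)=\frac{v_2}{v_3}-\frac{v_1v_4}{v_3^2},\qquad
\hat v=(\hat p,\ h\partial\hat p,\ \hat q,\ h\partial\hat q),\qquad \bar v=\E\hat v .
\]
By the quotient rule, $h\partial\hat f=F(\hat v)$ and $h\partial\bar f=F(\bar v)$. The four kernels in $\hat v$ have $L^1$ norm at most $1$. Also $q\ge3^{-d}$ on $D_X$, because $q$ is a product of $d$ probabilities that are each at least $\frac12-o(1)$. So on $D$ the vector $\bar v$ stays in the fixed compact set $Q=\{\|v\|\le C_f+1,\ v_3\ge3^{-d}\}$. Put $\delta=3^{-d}/2$. As $F$ is smooth on $\{v_3>0\}$, there is a constant $C_0\ge\max_Q|F|/\delta$, depending only on $d$ and $C_f$, such that
\begin{equation}\label{eq:lip}
|F(v')-F(v)|\le C_0\|v'-v\|\qquad\text{if } v\in Q\text{ and }\|v'-v\|\le\delta .
\end{equation}

(a) Fix $z\in D$ and let $\tilde v=\E[\hat v\mid X_1,\dots,X_n]$. The function $F$ is linear in $(v_1,v_2)$, and $(\hat v_3,\hat v_4)$ depends only on the $X_l$. Conditional Jensen therefore gives $\E|F(\hat v)|\ge\E|F(\tilde v)|$. Moreover,
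\[
|F(\tilde v)|\ge|F(\bar v)|-C_0\|\tilde v-\bar v\| .
\]
This follows from \eqref{eq:lip} if $\|\tilde v-\bar v\|\le\delta$, and otherwise the right side is negative.

Since $\E[K_y(y-Y_l)\mid X_l]\le C_f$, each entry of $\tilde v$ is a mean of $n$ i.i.d.\ terms bounded by $V(C_f+1)|k(x-X_l)|$, with $k=K_x$ or $h\partial K_x$. These have second moment $O(1/\eta_x)$. Hence
$\E\|\tilde v-\bar v\|=O((n\eta_x)^{-1/2})=O(h\sigma\sqrt{\eta_y})=o(h\sigma)$, uniformly in $z$. Dividing by $h$ proves (a).

(b) Let $\Delta=\max_D\|\hat v-\bar v\|$ and $\ell=\operatorname{diam}D_X$. On $D$ we have $|\partial\hat p|\le\ell h^{-2}\hat p$, $|\partial\hat q|\le\ell h^{-2}\hat q$ and $\hat p\le\hat q/\eta_y$, term by term. The same inequalities hold for $p$ and $q$. Thus $|\partial\hat f|$ and $|\partial\bar f|$ never exceed $2\ell/(h^2\eta_y)$, which is $o(n)$ by \eqref{eq:band}. With \eqref{eq:lip}, this gives
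\begin{equation}\label{eq:split}
|\partial\hat f-\partial\bar f|\le C_0h^{-1}\|\hat v-\bar v\|+n\,\mathbf 1\{\Delta>\delta\}\qquad\text{on }D .
\end{equation}
Apply Lemma~\ref{lem:max} to the four entries of $(\hat v-\bar v)/V$, with $b=(C_f+1)/V$ and $t=\sqrt{n\eta\log n}$. Here $\lambda=\log n$, and $n\eta\ge\log n$ gives both $t\le n\eta$ and $\lambda/\eta\le n$. Therefore
\[
\E e^{t\Delta/V}\le8(1+n^{b+1})\le n^{b+2}.
\]
By Jensen's inequality, $\E\Delta\le V(b+2)\sqrt{\log n/(n\eta)}$, which is a constant multiple of $h\sigma\sqrt{\log n}$. By Markov's inequality and $t/\log n\to\infty$, we have $\Prob(\Delta>\delta)\le n^{-2}$. Since $1/n=o(\sigma)$, inserting both bounds in \eqref{eq:split} proves (b).
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:bias}}\label{app:bias}

\begin{proof}
Let $\xi$ have independent centred coordinates with $\E\xi_j^2\le h_j^2$, and suppose that $z$ and $z+\xi$ lie in $\Omega$ almost surely. Add the coordinates of $\xi$ one at a time and apply Taylor's formula. The linear terms have mean zero, so
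\begin{equation}\label{eq:taylor}
|\E\,\partial f(z+\xi)-\partial f(z)|\le\beta .
\end{equation}

(a) Put $g(x,y)=\int_TK_y(y-w)f(x,w)\,dw$. Then $|\partial g|\le L+\beta$ on $D$. This is immediate if $T=D_Y$, and follows from \eqref{eq:taylor} if $T=\R^d$.

Fix $(x,y)\in D$. We have $\bar f(x,y)=\E g(U,y)$, where $U$ has density $K_x(x-u)/q(x)$ on $D_X$. The logarithmic derivative of this density in $x_i$ is $(u_i-\E U_i)/h^2$. Since $D_X$ is a box, the coordinates of $U$ are independent. Let $U'$ be $U$ with its $i$th coordinate resampled independently. Then
\begin{equation}\label{eq:cov}
\partial\bar f(x,y)=\frac{\operatorname{Cov}(U_i,g(U,y))}{h^2}
=\frac{\E\big[(U_i-U_i')\,(g(U,y)-g(U',y))\big]}{2h^2}.
\end{equation}
The variable $U_i-x_i$ is $N(0,h^2)$ conditioned on an interval containing $0$. On each side of $0$ the conditioning removes the largest absolute values, so $\E(U_i-x_i)^2\le h^2$. Hence
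\begin{equation}\label{eq:var}
\E(U_i-U_i')^2=2\operatorname{Var}U_i\le2h^2 .
\end{equation}
The mean value theorem in \eqref{eq:cov} now gives $|\partial\bar f|\le L+\beta$.

(b) Let $z\in D_n$ and let $\xi$ have density $K$. Then $\Prob(\xi\notin R)\le2\sum_jh_j^{9/2}=o(\beta)$. Differentiate $p(z)=\int_\Omega K(z-w)f(w)\,dw$ and integrate by parts in $w_i$. Each of the two boundary terms is at most $C_fh^{-1}\phi(r_i/h)\le C_fh^{7/2}=o(\beta)$. As $\partial f$ is bounded,
\[
\partial p(z)=\int_\Omega K(z-w)\,\partial f(w)\,dw+o(\beta)
=\E[\partial f(z+\xi)\mid\xi\in R]+o(\beta).
\]
The conditioned vector satisfies the hypotheses of \eqref{eq:taylor}, so $|\partial p(z)-\partial f(z)|\le\beta+o(\beta)$. The same two tail bounds give $q=1-o(\beta)$ and $\partial q=o(\beta)$. Hence $\partial\bar f=\partial p/q-p\,\partial q/q^2=\partial p+o(\beta)$. All the estimates are uniform on $D_n$.
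\end{proof}

\subsection{The Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proof}
By Lemma~\ref{lem:bias},
\[
L-\omega_n-(1+o(1))\beta\le\bar L\le L+\beta .
\]
Lemma~\ref{lem:noise}(a), applied at a maximiser of $|\partial\bar f|$, gives $\E\hat L\ge\bar L-o(\sigma)$. Since $\beta,\sigma\le\epsilon^{1/2}$, this proves (a). Part (b) follows from $|\hat L-\bar L|\le\max_D|\partial\hat f-\partial\bar f|$ and Lemma~\ref{lem:noise}(b).
\end{proof}

\subsection{The Proof of Proposition~\ref{prop:peak}}

\begin{proof}
Here $n\eta=h^{-6}$, and $\beta$ and $\sigma$ are constant multiples of $h^2=n^{-\frac1{3+d}}$. We first show that
\begin{equation}\label{eq:drift}
|\partial\bar f|\le L-\tfrac c2\rho^2+O(h^2)\qquad\text{on }D .
\end{equation}
On $D_n$ this follows from Lemma~\ref{lem:bias}(b). For the rest of $D$, the Lipschitz property of $\partial f$ gives $|\partial g(u,y)|\le|\partial f(x,y)|+O(|u-x|+h)$. Also $\E|U-x|^3=O(h^3)$, because $q\ge3^{-d}$. So \eqref{eq:cov} and \eqref{eq:var} give $|\partial\bar f|\le|\partial f|+O(h)$. This implies \eqref{eq:drift} on $D\setminus D_n$, where $\rho$ is bounded away from zero.

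Next, in the proof of Lemma~\ref{lem:max}, take $t=\tau h^{-3}$ with $\tau=2C_0V/c$, so that $\lambda=\tau^2$. For any $a\in\R^m$,
\[
e^{-|z-a|^2/h^2}\,G(z-u)\le(\pi h^2)^{-m/2}e^{-|u-a|^2/(2h^2)} .
\]
The first inequalities in \eqref{eq:mgf} and \eqref{eq:jensen} then give
\[
\E\sup_z\,e^{-|z-a|^2/h^2}\cosh(tZ(z))\le2^{m/2}e^{b\tau^2}.
\]
Sum this over the four entries of $(\hat v-\bar v)/V$ and over the points $a$ of the given finite set, using the $x$-part of $a$ for the last two entries. It follows that
\[
\Gamma=\max_D\exp\big(t\|\hat v-\bar v\|/V-\rho^2/h^2\big)
\quad\text{satisfies}\quad\E\Gamma=O(1).
\]
Since $\log\Gamma\le\Gamma$, we have $C_0h^{-1}\|\hat v-\bar v\|\le\frac c2(h^2\Gamma+\rho^2)$ on $D$. Adding \eqref{eq:split} to \eqref{eq:drift} cancels $\rho^2$ and leaves
\[
\hat L-L\le O(h^2)(1+\Gamma)+n\,\mathbf 1\{\Delta>\delta\}.
\]
Thus $\E(\hat L-L)_+=O(h^2)$. Every maximiser of $|\partial f|$ on $D$ has $\rho=0$ and is therefore interior to $\Omega$, so Theorem~\ref{thm:main}(a) gives $L-\E\hat L\le O(h^2)$. Finally, $\E|\hat L-L|=2\,\E(\hat L-L)_++L-\E\hat L$.
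\end{proof}

\section{SUPPLEMENTARY OF SECTION~\ref{sec:cases}}\label{app:cases}

\subsection{Supplementary of Example~\ref{ex:boundary}}

Put $\psi=\varphi_1-\varphi_0$. Then $L=2\|\psi\|_\infty$ and $g=K_y*\varphi_0+x^2\,K_y*\psi$. In \eqref{eq:cov}, let $S=|U-U'|$ and $a=\E S^2$. Since $U,U'\in[0,1]$, we have $0\le U+U'\le2-S$. Jensen's inequality gives $\E S^3\ge a^{3/2}$, so
\[
|\partial\bar f|\le\frac{L}{4h^2}\,\E\big[S^2(U+U')\big]\le\frac{L}{4h^2}\big(2a-a^{3/2}\big).
\]
The function $2a-a^{3/2}$ increases on $[0,1]$, and $a\le2h^2\le1$ by \eqref{eq:var}. Hence $\bar L\le L(1-h/\sqrt2)$. Lemma~\ref{lem:noise}(b) gives $\E\hat L\le\bar L+O(n^{-1/4}\sqrt{\log n})$, and the claim follows because $h=n^{-1/8}$. \qed

\subsection{Supplementary of Example~\ref{ex:log}}

Choose $M=\lfloor h^{-1/2}/3\rfloor$ points $y_1,\dots,y_M\in[\frac13,\frac23]$ at mutual distances at least $\sqrt h$. With $\gamma=\|\phi\|_2\|\phi'\|_2$, put
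\[
N_j=\frac{n^{1/4}}{\gamma}\,\partial\hat p(\tfrac12,y_j)=\frac1{\sqrt n}\sum_{l=1}^n\theta_{lj},
\qquad
\theta_{lj}=\frac1{\gamma h}\,\phi'\Big(\frac{1/2-X_l}{h}\Big)\,\phi\Big(\frac{y_j-Y_l}{h}\Big).
\]
Here $X_l$ and $Y_l$ are independent, so $\E\theta_{lj}=0$ by symmetry. Also $|\theta_{lj}|=O(1/h)$. Gaussian integration gives
\[
\E[\theta_{lj}\theta_{lk}]=\mathbf 1\{j=k\}+O(e^{-1/(4h)}).
\]

Let $t=(\frac12\log M)^{1/2}$. Expand the exponential of each summand to second order and multiply over $l$. The total remainder is $O(t^3h^{-3}n^{-1/2})=o(1)$. Hence, uniformly in $j$ and $k$,
\[
\E e^{tN_j}=e^{t^2/2+o(1)},\qquad
\E e^{t(N_j+N_k)}=e^{t^2(1+\mathbf 1\{j=k\})+o(1)} .
\]
The average $A=M^{-1}\sum_je^{tN_j-t^2/2}$ therefore satisfies $\E A\to1$ and $\E A^2\le(1+o(1))(1+e^{t^2}/M)\to1$. So $A\to1$ in probability, and with probability tending to one,
\[
\max_jN_j\ge\frac t2+\frac{\log A}{t}\ge\frac t3 .
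\]

It remains to pass from $\partial\hat p$ to $\partial\hat f=\partial\hat p/\hat q-\hat p\,\partial\hat q/\hat q^2$. Appendix~\ref{app:noise} shows that $\E\Delta\to0$. Thus $\hat q(\frac12)\to1$ in probability, and $\max_D\hat p\le C_f+\Delta$ is bounded in probability. The variable $\partial\hat q(\frac12)$ has mean zero and variance $O(1/(nh^3))=o(n^{-1/2})$. Consequently $\hat L\ge\frac14\gamma t\,n^{-1/4}$ with probability tending to one. Since $\hat L\ge0$ and $t^2\sim\frac1{32}\log n$, the claim follows. \qed

\end{document}
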